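# On the Random Graphs That Sum Product Networks Can Capture

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposable and complete Sum Product Networks (D&C SPNs) are generative models whose marginal probabilities can all be computed exactly in one pass. A classical example of their limitations is the uniform distribution on spanning trees of the complete graph $K_m$, which needs size $2^{\Omega(m)}$. Like most random graph models, this distribution is *exchangeable*: it does not depend on how the vertices are labeled. We ask which exchangeable random graphs small D&C SPNs can capture.

We show that they capture essentially only mixtures of Erdős–Rényi graphs. Suppose a D&C SPN of size $s$, with any depth and structure, computes an exchangeable distribution. Then that distribution is a mixture in which each component comes within KL divergence $\tau$ of an Erdős–Rényi law after the edges at $\tau$ vertices, on average, are rewritten. Here $\tau=O(\log s\cdot\log^2(2+m/\log s))$, which is optimal up to logarithmic factors. In particular, size $2^{o(m)}$ forces a mixed Erdős–Rényi graph outside $o(m)$ vertices, even if the network only approximates its target, and this threshold is sharp. The results allow any finite set of edge labels, and extend to sequential models with negative weights or squared outputs.

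## 1 Introduction

A Sum Product Network (Poon and Domingos, 2011) represents a distribution by an arithmetic circuit with non-negative weights. Two structural conditions, decomposability and completeness ("D&C"), make it possible to sum out any set of variables by evaluating the circuit once.

These conditions have a cost. Martens and Medabalimi (2014) took one variable for each edge of $K_m$ and proved that the uniform spanning tree needs D&C SPNs of size $2^{\Omega(m)}$, although its marginals are easy to compute. Their proof colors the edges red and blue according to a product computed in the network. It then uses the fact that a tree must avoid every two-colored triangle.

One may wonder how much this has to do with trees. A product node divides the *edges* into independent groups, while the target is symmetric under permutations of the *vertices*, and no non-trivial set of edges is preserved by all such permutations. This suggests a general question: which distributions on graphs have both this symmetry and a small D&C SPN?

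The question also matters for model design. Papež et al. (2025) build permutation-invariant circuits for graphs by making the edges conditionally independent and identically distributed. They find these models inexpressive, and turn to alternatives that give up either efficiency or exactness. Their construction imposes symmetry on every unit. This leaves open whether an asymmetric network could compute a much richer symmetric distribution.

In this work we show that it cannot. Apart from a few exceptional vertices, the edges of any exchangeable graph captured by a D&C SPN of size $2^{o(m)}$ are conditionally i.i.d. Thus no property of cycles is needed to explain why spanning trees are hard. It is enough that a tree has no isolated vertices, while a sparse Erdős–Rényi graph has many.

In Section 2 we fix notation and define what it means to be close to an Erdős–Rényi graph.

In Section 3 we give examples of what D&C SPNs can do, which show how strong a structure theorem can be.

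In Section 4 we state the structure theorem and reduce it to a statement about a single product distribution.

In Section 5 we deduce exponential lower bounds for whole classes of random graphs, sparse and dense, and compare them with earlier bounds.

Finally, in Section 6 we give the main argument, which turns approximate independence across one cut into approximate independence of all the edges. Complete proofs are in the appendices.

## 2 Definitions and Notation

### 2.1 Exchangeable random graphs

Let $V=[m]$ with $m\ge3$. Let $E$ be the set of its $n=\binom m2$ unordered pairs, and let $\Sigma$ be a finite set of labels. A *graph* is an element $x\in\Sigma^E$. Ordinary graphs have $\Sigma=\{0,1\}$. A permutation $\pi$ of $V$ acts by $(\pi x)_{\pi e}=x_e$.

**Definition 1** (Exchangeable). A law $p$ on $\Sigma^E$ is *exchangeable* if $p(\pi x)=p(x)$ for all $\pi$ and $x$.

We do not assume that $p$ extends to more vertices. For a law $\mu$ on $\Sigma$, the *i.i.d. law* $\mu^E$ draws every edge independently from $\mu$. For ordinary graphs these are the Erdős–Rényi laws.

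**Definition 2** (Vertex distance). $\delta(x,x')$ is the least size of a set of vertices meeting every edge on which $x$ and $x'$ differ.

This is a metric. For $S\subseteq E$ we write $\bar S=E\setminus S$, and $x_S$ and $p_S$ denote restrictions and marginals. A set $R$ is *balanced* if $n/3\le|R|\le2n/3$. A *balanced product* is a law $q=q_R\otimes q_{\bar R}$ with $R$ balanced.

### 2.2 Sum Product Networks

An SPN is a rooted acyclic circuit of products and non-negatively weighted sums. Its leaves are non-negative constants or non-negative functions of a single $x_e$. The *scope* of a node is the set of variables below it, and the root has full scope. The SPN is *D&C* if the children of each product have disjoint scopes and the children of each sum have equal scopes. Its *size* $s$ is its number of nodes, so $s\ge n$. It *computes* the law proportional to its output.

### 2.3 Comparing distributions

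Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and KL divergence. The overlap and the Hellinger distance $h$ of two laws are given by
$$\mathrm{BC}(a,b)=\sum_z\sqrt{a(z)b(z)},\qquad h^2(a,b)=\sum_z\big(\sqrt{a(z)}-\sqrt{b(z)}\big)^2=2-2\,\mathrm{BC}(a,b).$$
We freely use the chain rule, convexity and data processing for $D$, along with the standard inequalities
$$h^2(a,b)\le-2\log \mathrm{BC}(a,b)\le D(a\|b),\qquad \|a-b\|_{TV}\ge1-\mathrm{BC}(a,b),$$
$$a(\mathcal E)\log\frac1{b(\mathcal E)}\le D(a\|b)+\log2,\qquad \mathbb E_af\le D(a\|b)+\log\mathbb E_be^f.\tag{1}$$
If $X\sim\nu$, and $\nu^\Theta$ is its law given another random variable $\Theta$, then for any family of laws $\rho^\Theta$,
$$\mathbb E\,D(\nu^\Theta\|\rho^\Theta)=I(\Theta;X)+\mathbb E\log\frac{\nu(X)}{\rho^\Theta(X)}.\tag{2}$$

**Definition 3** (Nearly i.i.d.). A law $\nu$ on $\Sigma^E$ is *$\tau$-nearly i.i.d.* if there are a law $\mu$ on $\Sigma$ and jointly distributed graphs $X\sim\nu$ and $X'\sim\nu'$ such that
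$$\mathbb E\,\delta(X,X')+D(\nu'\|\mu^E)\le\tau.$$

Every law is $m$-nearly i.i.d., so the interesting range is $\tau=o(m)$. The coupling of Marton (1986) removes the divergence term.

**Fact 4.** *If $\nu$ is $\tau$-nearly i.i.d., then $X\sim\nu$ can be coupled with some $X''\sim\mu^E$ so that $\mathbb E\,\delta(X,X'')\le\tau+\sqrt{m\tau}$.*

Implicit constants are absolute unless a subscript says otherwise. None depends on $\Sigma$.

## 3 Capabilities of D&C SPNs on Graphs

There are three simple ways to obtain exchangeable laws on ordinary graphs.

First, a network can count edges. Any law that depends only on the number of edges has a D&C SPN of size $O(n^3)$, by the state-machine simulation of Martens and Medabalimi (2014, Corollary 23). This covers every mixture of Erdős–Rényi laws.

Second, a network of size $2^{O(m)}$ can enumerate a hidden bit at each vertex and draw the edges independently given those bits. This computes any stochastic block model with two blocks. So a restriction to Erdős–Rényi behavior cannot extend to size $2^{O(m)}$.

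Third, a smaller network can enumerate a few special vertices.

**Proposition 5.** *Let $m$ be sufficiently large and $18\le k\le m/2$. The law of a uniformly placed $k$-clique, with no other edges, has a D&C SPN of size $\binom mk+2n+1$. It is not a mixture of $(k/5)$-nearly i.i.d. laws.*

Here $\log s=O(k\log(m/k))$. A structure theorem must therefore allow $\tau$ to be about $\log s$, up to logarithmic factors.

## 4 A Structure Theorem for Exchangeable Graphs

### 4.1 Main result

Fix a sufficiently large absolute constant $c_1$, and put
$$\tau_m(t)=c_1\,t\log^2(2+m/t).$$
Our main result splits any exchangeable law into a part that is nearly Erdős–Rényi and a part that all small networks miss.

**Theorem 6.** *Let $p$ be exchangeable and $t\ge1$. Then $p=(1-\lambda)p_0+\lambda p_1$ for some $\lambda\in[0,1]$ and exchangeable laws $p_0,p_1$ such that:*

1. *$p_0$ is a finite mixture of exchangeable $\tau_m(t)$-nearly i.i.d. laws.*
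2. *$\mathrm{BC}(p_1,q)\le2se^{-t}$ for every $s$ and every $q$ computed by a D&C SPN of size $s$.*

*A part of weight zero is omitted.*

The split depends only on $p$ and $t$. Taking $q=p$ gives the following.

**Corollary 7.** *An exchangeable law computed by a D&C SPN of size $s$ is a mixture of $\tau$-nearly i.i.d. laws, where*
$$\tau=O\big(\log s\cdot\log^2(2+m/\log s)\big).$$

For networks of polynomial size, $\tau=O(\log^3m)$. For the law of Proposition 5 the corollary gives $O(k\log^3(m/k))$, while $\tau>k/5$ is necessary.

The conclusion survives even a very weak form of approximation.

**Corollary 8.** *Let $p_m$ be exchangeable laws, and let $q_m$ be computed by D&C SPNs of size $2^{o(m)}$. Suppose that $\|p_m-q_m\|_{TV}\to0$ or that $D(p_m\|q_m)=o(m)$. Then $X\sim p_m$ can be coupled with a sample $X'$ from a mixture of i.i.d. laws so that $\mathbb E\,\delta(X,X')=o(m)$.*

Up to changes at $o(m)$ vertices, networks of size $2^{o(m)}$ therefore capture exactly the same exchangeable ordinary graphs as the edge counter of Section 3.

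Some earlier theorems have a similar shape. Anderson and Dawar (2017) show that the gates of small *symmetric* circuits are supported on few vertices, whereas we assume no symmetry of the circuit. Eldan and Gross (2018) and Austin (2020) approximate measures by mixtures of products in Hamming distance, for exponential random graphs and for measures of small dual total correlation respectively. Our hypothesis will concern just one cut, and our conclusion remains informative for graphs with $O(m)$ edges.

### 4.2 Reducing to a single balanced product

Martens and Medabalimi (2014, Theorem 38) proved that the law of a D&C SPN of size $s$ is a mixture of at most $s^2$ balanced products, possibly with different cuts (see also Raz and Yehudayoff, 2011). This is all we use about the network. It reduces bounds on overlap to the case of one product, a reduction also used by Le (2026).

**Proposition 9.** *Let $0<\eta\le1$, and suppose that $p$ has overlap at most $\eta^2$ with every balanced product. Then $\mathrm{BC}(p,q)\le2s\eta$ in each of these cases:*

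1. *$q$ is computed by a D&C SPN of size $s$.*
2. *For some balanced $R$, the matrix with entries $q(x_R,x_{\bar R})$ has rank at most $s$.*

Because of the second case, Theorem 6, its corollaries and Theorem 12 all hold with "size $s$" replaced by "rank at most $s$ across some balanced cut", for $s\ge m$. A fixed-permutation linear model of dimension $k$ multiplies $k\times k$ matrices while reading the variables in a fixed order. Its rank at the middle of that order is at most $k$, even with negative or complex entries. Its squared modulus has rank at most $k^2$. So neither subtraction nor squaring (Loconte et al., 2024) lets such models escape our results.

The heart of the paper is the following statement.

**Theorem 10.** *Let $p$ be exchangeable and $t\ge1$. If $\mathrm{BC}(p,q)\ge e^{-2t}$ for some balanced product $q$, then some exchangeable $\tau_m(t)$-nearly i.i.d. law has its support inside that of $p$.*

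Theorem 6 follows by subtracting as much nearly i.i.d. mass from $p$ as possible and applying Theorem 10 to what remains.

## 5 Lower Bounds for Classes of Random Graphs

The earlier lower bounds we know of treat one family at a time. Jerrum and Snir (1982) handled the monotone polynomials for directed spanning trees, bipartite perfect matchings and Hamiltonian cycles. Martens and Medabalimi (2014) handled undirected spanning trees, including limits of networks. Sharir and Shashua (2018) adapted their argument to triangle-free graphs. Chattopadhyay et al. (2021) treated the directed spanning tree polynomial on expanders, and small perturbations of an easy polynomial by it.

Theorem 6 gives a general criterion whose hypothesis mentions neither circuits nor cuts. Call a set $\mathcal S$ of graphs *$\epsilon$-far from i.i.d.* if $\mathbb E_{X\sim\mu^E}\,\delta(X,\mathcal S)\ge\epsilon m$ for every $\mu$.

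**Corollary 11.** *For each $\epsilon>0$ there is $c>0$ with the following property. If $\mathcal S$ is closed under relabeling and $\epsilon$-far from i.i.d., $p$ is exchangeable, and $q$ is computed by a D&C SPN of size $s$, then*
$$\mathrm{BC}(p,q)\le\sqrt{1-p(\mathcal S)}+2se^{-cm}.$$

Counting isolated vertices or 4-cycles is enough to obtain the following.

**Theorem 12.** *Let $p$ be one of these laws on ordinary graphs:*

1. *the uniform spanning tree of $K_m$;*
2. *any exchangeable law whose degrees all lie between $1$ and a fixed constant $d$;*
3. *the random graph sampled from a fixed graphon that is not almost everywhere constant.*

*There is $c>0$, depending only on $d$ or on the graphon, such that for large $m$ every D&C SPN of size at most $e^{cm}$ computes a law $q$ with $\mathrm{BC}(p,q)\le e^{-cm}$. In particular, $\|p-q\|_{TV}\ge1-e^{-cm}$ and $D(p\|q)\ge2cm$.*

The second case includes perfect matchings, Hamiltonian cycles and random $d$-regular graphs. It also includes *every* distribution on connected graphs of bounded degree, such as molecules, once the labels are shuffled. The third case settles which graphons have networks of size $2^{o(m)}$: exactly the constant ones.

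## 6 From One Balanced Cut to Independent Edges

We now describe the proof of Theorem 10. To see the idea, suppose that $p$ itself makes the red edges independent of the blue ones. By symmetry it also factorizes across every relabeling of this coloring. Intersecting enough relabelings isolates single edges, so $p$ is i.i.d.

Our hypothesis is much weaker, since the overlap may be as small as $e^{-cm}$. We can afford only a constant number of intersections, and must get the remaining independence in other ways. The following notion tracks our progress.

**Definition 13** (Detachable). Let $C\subseteq E$ and let $Q$ be a law on $\Sigma^C$. The pair $(C,Q)$ is *$t$-detachable* from $p$ if there are laws $\nu$ on $\Sigma^E$ and $Q'$ on $\Sigma^{\bar C}$ with
$$D(\nu\|p)\le t,\qquad D(\nu\|Q\otimes Q')\le t.$$

We may always take $Q'=\nu_{\bar C}$, and under $\nu$ we have $I(X_C;X_{\bar C})\le t$. The witness $\nu$ need not be exchangeable. Throughout this section $p$ is exchangeable and $t\ge1$.

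### 6.1 Confining the cut to a block

For disjoint $A,B\subseteq V$, the *block* $A\times B$ is the set of edges between them. If a permutation $\sigma$ moves only vertices of $A$, then every edge of $R\triangle\sigma R$ meets $A$. Doing the same for $B$ and intersecting gives a set inside $A\times B$. Two-colored triangles show that this set can be made large.

**Lemma 14.** *There are absolute constants $\beta_0,c>0$ with the following property. Suppose $t\le cm$ and $(R,Q)$ is $t$-detachable with $R$ balanced. Then some $(C,Q_0)$ is $O(t)$-detachable, where $|C|\ge\beta_0m^2$ and $C$ lies in a block $A\times B$ with $|A|,|B|\le m/4$.*

### 6.2 Making the rows independent

For $C\subseteq A\times B$, a *row* consists of the edges of $C$ at one vertex of $A$. A *column* consists of those at one vertex of $B$.

Each row has a mirror image at an unused vertex. By symmetry, a row and its mirror should be predicted in the same way from the earlier rows and mirrors. But the mirrors lie outside $C$, so they are nearly independent of the rows. Hence these predictions can be fixed in advance at small cost.

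**Lemma 15.** *Suppose $(C,Q)$ is $t$-detachable, where $C\subseteq A\times B$ and $|A|,|B|\le m/3$. Then there is $K\subseteq A$ with $|K|=O(t)$ for which the following holds. Let $C_1$ consist of the edges of $C$ avoiding $K$. For some $Q_1$ with independent rows, $(C_1,Q_1)$ is $O(t\log(2+m/t))$-detachable from the law that $p$ induces on $V\setminus K$.*

*If $Q$ has independent columns, then $Q_1$ can be taken to have independent edges.*

Applying the lemma twice, with rows and columns exchanged, gives a large detachable set of independent edges.

### 6.3 Finding a common edge distribution

These edges may still have different laws. Comparing rows with rows and columns with columns shows that many of the laws almost agree.

**Lemma 16.** *Suppose $(C,\bigotimes_{e\in C}\mu_e)$ is $t$-detachable, where $C$ lies in a block, $|C|\ge\beta m^2$ and $t\le\beta^4m/256$. Then there are $C'\subseteq C$ and a law $\mu$ on $\Sigma$ with*
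$$|C'|\ge\beta^4m^2/4,\qquad\sum_{e\in C'}h^2(\mu_e,\mu)=O_\beta(t).$$

### 6.4 Spreading to the whole graph

Finally we relabel at random, so that each edge has a constant chance of lying in the image of $C'$. The averaging is in the spirit of Shearer's lemma (Chung et al., 1986). The difficulty is that the graph reveals something about the relabeling, and may rule some edges out. We show that $O_\beta(t)$ vertices cover all such edges, on average.

**Lemma 17.** *Suppose $(C,\bigotimes_{e\in C}\mu_e)$ is $t$-detachable, and that $C'\subseteq C$ satisfies $|C'|\ge\beta m^2$ and $\sum_{e\in C'}h^2(\mu_e,\mu)\le t$. Then some $O_\beta(t)$-nearly i.i.d. law has its support inside that of $p$.*

Theorem 10 follows from these four lemmas. Their proofs pass between information and Hellinger distance as in Bar-Yossef et al. (2004), and use conditionally independent copies as in Zhang and Yeung (1998).

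## 7 Discussion and future directions

The hardness of spanning trees is one instance of a general conflict between decomposability and vertex symmetry. Asymptotically, the conditionally i.i.d. design of Papež et al. (2025) is close to the best that a small D&C SPN can do for exchangeable edges. Adding vertex attributes does not change this, since they can be summed out without enlarging the network.

Our constants are very large, so the results say little about graphs with a few dozen vertices. They also do not constrain models of canonically ordered graphs, whose laws are not exchangeable. Several questions remain.

- Can the factor $\log^2(2+m/\log s)$ be removed? It arises only from naming the deleted vertices in Lemma 15.
- What happens for directed graphs and hypergraphs? With one variable per *ordered* pair our conclusion fails, since each vertex can independently choose one out-neighbor.
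- Does the theorem hold for networks with negative weights and no common balanced cut?

## A Proofs for Sections 2 and 3

**Proof of Fact 4.** Take $X'\sim\nu'$ from Definition 3, and group the edges by their larger endpoint. Generate $X'$ and $X''\sim\mu^E$ one group at a time, coupling the conditional laws maximally. By Pinsker's inequality, Cauchy–Schwarz and the chain rule, the expected number of differing groups is at most $\sqrt{mD(\nu'\|\mu^E)/2}$. Each group is covered by one vertex, so the triangle inequality for $\delta$ finishes the proof. ∎

**Proof of Proposition 5.** Use $2n$ indicator leaves, one product for each clique, and one sum.

Suppose a law supported on these graphs is $(k/5)$-nearly i.i.d. With probability at least $1/2$ we have $\delta(X,X')\le k/2$. In that case $X'$ contains both a clique of size $j=\lceil k/2\rceil\ge9$ and an independent set of size $\lceil m/4\rceil$.

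If $\mu(1)\le m^{-1/2}$, such a clique exists under $\mu^E$ with probability at most $m^{j-j(j-1)/4}\le e^{-k}$. Otherwise, such an independent set exists with probability at most $2^me^{-\Omega(m^{3/2})}\le e^{-k}$. By (1), $D(\nu'\|\mu^E)\ge k/2-\log2>k/5$, a contradiction. ∎

## B Proofs for Section 4

Theorem 10 is proved in Appendix D, which does not use Appendices B or C.

**Proof of Proposition 9.** In the first case $q=\sum_{j\le s^2}w_jq_j$ is a mixture of balanced products, so
$$\mathrm{BC}(p,q)\le\sum_j\sqrt{w_j}\,\mathrm{BC}(p,q_j)\le s\eta^2.$$

In the second case put $\hat q=q_R\otimes q_{\bar R}$, and discard zero rows and columns. The matrix $q/\sqrt{\hat q}$ has rank at most $s$. Its operator norm is at most $1$, because $\mathbb E_q[f(X_R)g(X_{\bar R})]\le(\mathbb E_qf^2\,\mathbb E_qg^2)^{1/2}$. Hence its squared Frobenius norm, which is $\mathbb E_q[q/\hat q]$, is at most $s$.

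The set where $q>\eta^{-2}\hat q$ therefore has $q$-mass at most $s\eta^2$. By Cauchy–Schwarz it contributes at most $\sqrt s\,\eta$ to $\mathrm{BC}(p,q)$. Its complement contributes at most $\eta^{-1}\mathrm{BC}(p,\hat q)\le\eta$. ∎

**Proof of Theorem 6.** Let $\mathcal N$ be the set of exchangeable $\tau_m(t)$-nearly i.i.d. laws. Since $D$ is lower semicontinuous, the pairs consisting of a coupling and a law $\mu$ that witness membership in $\mathcal N$ form a compact set. So $\mathcal N$ and its convex hull are compact.

Choose $\alpha\in[0,1]$ as large as possible subject to $\alpha p_0\le p$ pointwise for some $p_0$ in this hull. Put $\lambda=1-\alpha$. If $\lambda>0$, let $p_1=(p-\alpha p_0)/\lambda$, which is exchangeable.

Suppose $p_1$ has overlap at least $e^{-2t}$ with a balanced product. Theorem 10 gives $\nu\in\mathcal N$ supported inside the support of $p_1$. Then $\alpha p_0+\epsilon\nu\le p$ for small $\epsilon>0$, contradicting the choice of $\alpha$. So Proposition 9 applies to $p_1$ with $\eta=e^{-t}$. ∎

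**Proof of Corollaries 7 and 8.** For the split in Theorem 6,
$$1-\|p-q\|_{TV}=\sum_x\min(p(x),q(x))\le1-\lambda+\mathrm{BC}(p_1,q).$$
Also $\lambda D(p_1\|q)\le D(p\|q)+\log2$, by (2) with $\Theta$ the index of the part. Hence
$$\lambda\le\|p-q\|_{TV}+2se^{-t},\qquad2\lambda\,(t-\log(2s))\le D(p\|q)+\log2.\tag{3}$$

For Corollary 7 take $q=p$ and $t=\log(2sm)=\Theta(\log s)$, so that $\lambda\le1/m$. Then $p$ is a mixture of laws $(1-\lambda)\nu+\lambda p_1$ with $\nu\in\mathcal N$. Each is $(\tau_m(t)+1)$-nearly i.i.d. To see this, let $X'$ be a fresh sample of $\mu^E$ whenever $X$ comes from $p_1$, and use convexity of $D$.

For Corollary 8 choose $t=o(m)$ with $t/\log s\to\infty$. In the KL case, also require $D(p\|q)/t\to0$. Then $\lambda\to0$ by (3), and $\tau=\tau_m(t)=o(m)$. Applying Fact 4 to each component of $p_0$ gives expected distance at most $\lambda m+\tau+\sqrt{m\tau}=o(m)$. ∎

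## C Proofs for Section 5

**Proof of Corollary 11.** Choose $c$ so that $\tau=\tau_m(cm)$ satisfies $\tau+\sqrt{m\tau}<\epsilon m$. This condition does not depend on $m$. We may assume $cm\ge1$ and $p(\mathcal S)>0$, since otherwise the bound is trivial.

By Fact 4, no $\tau$-nearly i.i.d. law is supported on $\mathcal S$. So Theorem 6, applied to $p(\cdot\mid\mathcal S)$ with $t=cm$, gives $\lambda=1$. Thus $\mathcal S$ contributes at most $2se^{-cm}$ to $\mathrm{BC}(p,q)$. Its complement contributes at most $\sqrt{1-p(\mathcal S)}$. ∎

**Proof of Theorem 12.** In each case we find a set $\mathcal S$, closed under relabeling, that is $\Omega(1)$-far from i.i.d. and has $p(\mathcal S)\ge1-e^{-\Omega(m)}$. Corollary 11 then gives the result.

*Cases 1 and 2.* Take $d=1$ for trees. Let $\eta=e^{-100d}/3$ and $0<\epsilon\le\eta/(2d)$. Let $\mathcal S$ consist of the graphs with at most $dm$ edges and no isolated vertex, in which every set of at most $\epsilon m$ vertices meets at most $\eta m$ edges. If $\delta(x,\mathcal S)\le\epsilon m$, then

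- (i) $x$ has at most $\epsilon m+\eta m\le2\eta m$ isolated vertices, and
- (ii) some $\lceil m/2\rceil$ vertices span at most $dm$ edges of $x$.

At edge probability $100d/m$, an Erdős–Rényi graph has $(3\eta+o(1))m$ isolated vertices with high probability. By monotonicity, (i) fails with high probability whenever $\mu(1)\le100d/m$.

For larger $\mu(1)$, any $\lceil m/2\rceil$ vertices span at least $10dm$ edges in expectation. The Chernoff bound and a union bound show that (ii) has probability at most $2^me^{-4m}$. So $\mathcal S$ is $(\epsilon/2)$-far from i.i.d. for large $m$.

In case 2, $p(\mathcal S)=1$. For trees, the Prüfer code shows that the degree sum of a fixed set $K$ has law $|K|+\mathrm{Bin}(m-2,|K|/m)$. For $|K|\le\epsilon m$, this exceeds $\eta m$ with probability at most $2^m\epsilon^{\eta m/2}$. Hence $1-p(\mathcal S)\le4^m\epsilon^{\eta m/2}\le e^{-m}$ when $\epsilon$ is a small enough constant.

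*Case 3.* Let $\phi$ be the homomorphism density of the 4-cycle minus the fourth power of that of an edge. On a non-constant graphon, $\phi$ takes a value $\gamma>0$ (Chung et al., 1989, in graphon form). For a sampled graph, each homomorphism density is within any fixed tolerance of its graphon value with probability $1-e^{-\Omega(m)}$ (Lovász and Szegedy, 2006). So $\mathcal S=\{\phi\ge\gamma/2\}$ has the required probability.

Changing the edges at one vertex changes $\phi$ by at most $12/m$, and $\mathbb E\phi\le10/m$ under every Erdős–Rényi law. Therefore $\mathbb E\,\delta(X,\mathcal S)\ge(\gamma m/2-10)/12$. ∎

## D Proofs for Section 6

We begin with two auxiliary lemmas. For random sequences of laws $a=(a_i)$ and $b=(b_i)$, write
$$\|a-b\|=\Big(\sum_i\mathbb E\,h^2(a_i,b_i)\Big)^{1/2}.$$
This is an $L^2$ distance between square roots, so it obeys the triangle inequality.

**Lemma 18.** *Let $(Y_i,Y_i')_{i\le k}$ have joint law $\nu$, where $Y_i$ and $Y_i'$ have the same range. Suppose $D(\nu\|\rho)\le t$ for a law $\rho$ that is invariant under each single exchange $Y_i\leftrightarrow Y_i'$. Suppose also that $D(\nu\|P\otimes P')\le t$, for laws $P$ of $(Y_i)_i$ and $P'$ of $(Y_i')_i$. Put*
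$$a_i=P(Y_i=\cdot\mid Y_{<i}),\qquad b_i=P'(Y_i'=\cdot\mid Y_{<i}').$$
*Then $\|a-b\|\le4\sqrt t$, with expectations taken under $\nu$.*

**Proof.** Let $\alpha_i$ and $\alpha_i'$ be the $\nu$-conditional laws of $Y_i$ and $Y_i'$ given $(Y_{<i},Y_{<i}')$. Under $\rho$ the two corresponding conditional laws coincide. Call their common value $\gamma_i$.

Apply the chain rule over the pairs $(Y_i,Y_i')$, and then marginalize each pair to one member. Since $h^2\le D$, each of $\|a-\alpha\|$, $\|\alpha-\gamma\|$, $\|\gamma-\alpha'\|$ and $\|\alpha'-b\|$ is at most $\sqrt t$. ∎

**Lemma 19.** *For laws $r,\kappa$ on a finite set, let $\Omega=\{z:r(z)>4\kappa(z)\}$ and $\tilde r=r\mathbf 1_{\Omega^c}+r(\Omega)\kappa$. With $h=h(r,\kappa)$,*
$$r(\Omega)\le4h^2,\qquad\sum_{z\notin\Omega}r(z)\log\frac{r(z)}{\kappa(z)}\le9h^2,\qquad D(\tilde r\|\kappa)\le9h^2.$$

**Proof.** Ignore points where both laws vanish. On $\Omega$ we have $(\sqrt r-\sqrt\kappa)^2\ge r/4\ge\kappa$, which gives the first bound.

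Off $\Omega$ we have $(r-\kappa)^2/\kappa\le9(\sqrt r-\sqrt\kappa)^2$. The second bound follows from $r\log(r/\kappa)\le(r-\kappa)^2/\kappa+(r-\kappa)$ and $\sum_{\Omega^c}(r-\kappa)\le0$.

For the third, KL divergence is at most $\chi^2$ divergence, so
$$D(\tilde r\|\kappa)\le\mathrm{Var}_\kappa\big(r\mathbf 1_{\Omega^c}/\kappa\big)\le\sum_{\Omega^c}\frac{(r-\kappa)^2}{\kappa}+\kappa(\Omega)\le9h^2.\qquad∎$$

**Proof of Lemma 14.** Since $1\le t\le cm$, choosing $c$ small lets us assume that $m$ is large. Color $R$ red and $\bar R$ blue.

*Choosing the block.* For $m\ge20$, a balanced coloring has at least $m^3/60$ two-colored triangles (Martens and Medabalimi, 2014, Lemma 43). Let $r_v,b_v$ be the red and blue degrees of $v$, and let $\ell_v=\min(r_v,b_v)$. The sum $\sum_vr_vb_v$ counts each such triangle twice, so $\sum_v\ell_v\ge m^2/30$.

Call four distinct vertices $(u,u',w,w')$ *alternating* if both $u'w$ and $uw'$ differ in color from $uw$. The number of such quadruples is at least
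$$\sum_{u\ne w}(\ell_u\ell_w-m)\ge m^4/900-2m^3\ge m^4/1000.$$
Let $k=\lfloor m/8\rfloor$. By averaging over a random choice, there are $4k$ distinct vertices $u_i,u_i',w_j,w_j'$ ($i,j\le k$) such that $(u_i,u_i',w_j,w_j')$ is alternating for at least $k^2/1000$ pairs $(i,j)$.

Put $A=\{u_i,u_i':i\le k\}$ and $B=\{w_j,w_j':j\le k\}$. Let $\Gamma$ be the group generated by the transpositions $(u_i\,u_i')$, and $\Gamma'$ the group generated by the $(w_j\,w_j')$.

*Choosing the relabelings.* Let $\nu$ and $q=Q\otimes Q'$ witness detachability, and draw $X\sim\nu$. Given $X$, independently draw $\sigma\in\Gamma$ and $\sigma'\in\Gamma'$ with probabilities proportional to $\nu(\sigma X)$ and $\nu(\sigma'X)$.

Let $\nu_\Gamma$ be the average of $\nu$ over $\Gamma$. Then
$$\Pr[X=x,\ \sigma=g]=\frac{\nu(x)\,\nu(gx)}{|\Gamma|\,\nu_\Gamma(x)}.$$
This is symmetric in $x$ and $gx$, so $\sigma X\sim\nu$. It follows that
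$$\mathbb E\log\big(|\Gamma|\Pr[\sigma\mid X]\big)=D(\nu\|\nu_\Gamma)\le D(\nu\|p)\le t,$$
where we used $D(\nu\|p)=D(\nu\|\nu_\Gamma)+D(\nu_\Gamma\|p)$ for invariant $p$. The same holds for $\sigma'$. Thus $\Theta=(\sigma,\sigma')$ satisfies
$$I(\Theta;X)+D(\text{law of }\Theta\,\|\,\text{uniform})\le2t.\tag{4}$$
Define $C=(R\triangle\sigma R)\cap(R\triangle\sigma'R)$, which lies in $A\times B$.

*The cost of $C$.* Let $\iota(S)$ be the mutual information of $X_S$ and $X_{\bar S}$ under $\nu^\Theta$. For $g\in\{\mathrm{id},\sigma,\sigma'\}$, the law $x\mapsto q(gx)$ is a product across $gR$, so $\iota(gR)$ is at most the divergence of $\nu^\Theta$ from it. Since $gX\sim\nu$, (2) and (4) give
$$\mathbb E\,\iota(gR)\le I(\Theta;X)+D(\nu\|q)\le3t.$$
Likewise $\mathbb E\,D(\nu^\Theta\|p)\le3t$.

The function $\iota$ is non-negative, submodular and invariant under complementation. Hence $\iota(S\cap T)\le\iota(S)+\iota(T)$, and
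$$\iota(S\triangle T)\le\iota(S\cup T)+\iota(S\cap T)\le\iota(S)+\iota(T).$$
So $\mathbb E\,\iota(C)\le12t$. By Markov's inequality, $\iota(C)+D(\nu^\Theta\|p)\le45t$ with probability at least $2/3$.

*The size of $C$.* Let $N$ count the alternating pairs $(i,j)$ for which $\sigma$ moves $u_i$ and $\sigma'$ moves $w_j$. Each contributes the edge $u_iw_j$ to $C$.

For uniform $\Theta$, $N$ has mean at least $k^2/4000$, and is a function of $2k$ independent bits that each change it by at most $k$. By the bounded differences inequality, $N<k^2/8000$ then has probability $e^{-\Omega(m)}$. By (1) and (4), this event has probability $O(t/m)$ under the actual law of $\Theta$. This is at most $1/2$ when $c$ is small.

Fix a value of $\Theta$ for which both the cost and size bounds hold. Take $\nu^\Theta$ as the witness and its marginal on $C$ as $Q_0$. ∎

**Proof of Lemma 15.** Let $\nu$ be a witness with $Q'=\nu_{\bar C}$. Draw $X\sim\nu$ and put $Y=X_{\bar C}$. Order $A$, and write $X_u$ for the row at $u$.

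Let $X^*$ be a conditionally independent copy of $X_C$ given $Y$. Then $(X^*,Y)$ has the same law as $(X_C,Y)$, and $I(X^*;X)=I(X^*;Y)\le t$. Define three laws for row $u$:
$$r_u=\nu(\cdot\mid X_{<u},Y),\qquad a_u=Q(\cdot\mid X_{<u}),\qquad\kappa_u=Q(\cdot\mid X^*_{<u}).$$
The chain rule gives $\|r-a\|\le\sqrt t$.

*Comparing with the mirrors.* Choose distinct vertices $u'\notin A\cup B$, one for each $u\in A$. Let $X_u'=(X_{u'w})_{w:\,uw\in C}$, which is part of $Y$. The transposition $(u\,u')$ exchanges $X_u$ with $X_u'$, and fixes all other rows and mirrors.

Let $b_u$ be the $\nu$-conditional law of $X_u'$ given $X'_{<u}$. Lemma 18, applied to the marginals of $\nu$, $p$ and $Q\otimes Q'$ on the rows and mirrors, gives $\|a-b\|\le4\sqrt t$. Since $b$ is a function of $Y$, we also have $\|\kappa-b\|=\|a-b\|$. Therefore $\|r-\kappa\|\le9\sqrt t$.

*Deleting the exceptional rows.* Let
$$K=\{u\in A:r_u(X_u)>4\kappa_u(X_u)\}.$$
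Given $(X^*,Y,X_{<u})$, the law $\kappa_u$ is determined and $X_u\sim r_u$. Lemma 19 therefore gives
$$\mathbb E|K|\le324t,\qquad\mathbb E\sum_{u\in A\setminus K}\log\frac{r_u(X_u)}{\kappa_u(X_u)}\le729t.\tag{5}$$
Put $L=\log(2+m/t)$ and $\bar k=\mathbb E|K|$. Subadditivity and concavity of entropy give $H(K)\le\bar k\log(em/\bar k)=O(tL)$. So $\Theta=(X^*,K)$ satisfies $I(\Theta;X)\le t+H(K)=O(tL)$.

For each value of $\Theta$, define the law
$$\rho^\Theta(x)=\nu_{\bar C}(y)\prod_{u\in K}\nu(x_u\mid x_{<u},y)\prod_{u\in A\setminus K}\kappa_u(x_u),\qquad y=x_{\bar C},$$
choosing conditional laws on null events arbitrarily. Under $\rho^\Theta$, the rows outside $K$ have laws $\kappa_u$, and these rows and $y$ are mutually independent. The second quantity in (5) equals $\mathbb E\log(\nu(X)/\rho^\Theta(X))$. So by (2),
$$\mathbb E\big[D(\nu^\Theta\|p)+D(\nu^\Theta\|\rho^\Theta)\big]=O(tL).$$

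By Markov's inequality we can fix $\Theta$ so that this sum is $O(tL)$ and $|K|=O(t)$. Marginalizing to the edges that avoid $K$ proves the claim, with $Q_1=\bigotimes_{u\in A\setminus K}\kappa_u$.

If $Q$ has independent columns, they remain independent when earlier rows are fixed. Each $\kappa_u$ is then a product law. ∎

**Proof of Lemma 16.** Let $C\subseteq A\times B$. For $u,v\in A$ put
$$S_{uv}=\sum_{w:\,uw,vw\in C}h^2(\mu_{uw},\mu_{vw}),$$
and define $S_{wz}$ for $w,z\in B$ symmetrically.

Given disjoint pairs $\{u_i,v_i\}$ in $A$, apply Lemma 18 with $Y_i$ and $Y_i'$ the rows at $u_i$ and $v_i$, restricted to their common columns. Here $a_i$ and $b_i$ are fixed product laws. Since overlap is multiplicative,
$$h^2(a_i,b_i)\ge2-2e^{-S_{u_iv_i}/2}\ge\tfrac12\min(1,S_{u_iv_i}).$$
So $\sum_i\min(1,S_{u_iv_i})\le32t$. The unordered pairs in $A$ split into at most $m$ matchings. Hence
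$$\sum_{(u,v)\in A^2}\min(1,S_{uv})\le64tm,\tag{6}$$
and the same holds for $B$.

Consider the quadruples $(u,v,w,z)\in A^2\times B^2$ with $uw,uz,vw,vz\in C$, allowing repeated vertices. By two applications of Cauchy–Schwarz there are at least $|C|^4/m^4\ge\beta^4m^4$ of them. Call one *good* if $S_{uv}\le1$ and $S_{wz}\le1$. By (6), at most $128tm^3\le\beta^4m^4/2$ are not good. Also by (6),
$$\sum_{\rm good}h^2(\mu_{uw},\mu_{vz})\le2\sum_{\rm good}\big(h^2(\mu_{uw},\mu_{vw})+h^2(\mu_{vw},\mu_{vz})\big)\le256tm^2.$$

At least $\beta^4m^2/4$ pairs $(v,z)$ each occur in at least $\beta^4m^2/4$ good quadruples. One of these pairs contributes at most $1024t/\beta^4$ to the left-hand side. For that pair, take $\mu=\mu_{vz}$ and $C'=\{uw:(u,v,w,z)\text{ is good}\}$. ∎

**Proof of Lemma 17.** Let $\nu$ be a witness and $Q=\bigotimes_{e\in C}\mu_e$. Draw $X\sim\nu$ and an independent uniform permutation $\pi$, and put $Z=\pi X$. Then $Z$ lies in the support of $p$, and
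$$I(\pi;Z)\le\mathbb E\,D(\pi\nu\|p)\le t.$$

Order the edges. Let $z_e$ be the law of $Z_e$ given $Z_{<e}$, and $z_e^\pi$ its law given $(Z_{<e},\pi)$. The chain rule gives
$$\mathbb E\sum_eD(z_e^\pi\|z_e)=I(\pi;Z)\le t,\qquad\mathbb E\sum_{e\in\pi C'}D(z_e^\pi\|\mu_{\pi^{-1}e})\le t.$$
For the second bound we compared $\pi\nu$ with $\pi(Q\otimes Q')$, under which an edge of $\pi C'$ is independent of all other edges. Combining these bounds with the hypothesis on $C'$, the triangle inequality gives
$$\sum_e\mathbb E\big[\theta_e\,h^2(z_e,\mu)\big]=\mathbb E\sum_{e\in\pi C'}h^2(z_e,\mu)\le9t,\tag{7}$$
where $\theta_e=\Pr[e\in\pi C'\mid Z_{<e}]$. Call $e$ *neglected* if $\theta_e<\beta/8$.

*Claim.* Let $\Lambda$ be a law on permutations with divergence $\Delta$ from the uniform law. If $M$ is a matching and $\Lambda(e\in\pi C')\le\beta/4$ for all $e\in M$, then $|M|\le16\Delta/\beta^2$.

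To prove this, take $k=\min(|M|,\lceil\beta m/4\rceil)$ edges $e_1,\dots,e_k$ of $M$, and let $N$ count those lying in $\pi C'$. The preimages of $e_1,\dots,e_{i-1}$ use at most $\beta m/2$ vertices, so at least $\beta m^2/2$ edges of $C'$ avoid them. For uniform $\pi$, given these preimages, $e_i\in\pi C'$ therefore has probability at least $\beta$. Hence $\mathbb E_{\rm unif}\,e^{-N}\le e^{-\beta k/2}$.

Now (1), with $f=-N$, gives $-\beta k/4\le\Delta-\beta k/2$, that is, $k\le4\Delta/\beta$. Since $k\ge\beta|M|/4$, the claim follows.

*Covering the neglected edges.* Build a maximal matching $M$ of neglected edges greedily, in the given order. Its endpoints cover every neglected edge, and the event $e\in M$ is determined by $Z_{<e}$.

Given $Z_{<e}$ with $e\in M$, Markov's inequality shows that $\Pr[e\in\pi C'\mid Z]\le\beta/4$ with probability at least $1/2$. Apply the claim to the edges of $M$ for which this happens, with $\Lambda$ the law of $\pi$ given $Z$. Since $\mathbb E\Delta=I(\pi;Z)$, we get $\mathbb E|M|\le32t/\beta^2$.

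*Rewriting the graph.* Let $Z_e'$ be a fresh sample from $\mu$ if $e$ is neglected or if $z_e(Z_e)>4\mu(Z_e)$. Otherwise let $Z_e'=Z_e$.

By (7), the expected sum of $h^2(z_e,\mu)$ over the edges that are not neglected is at most $72t/\beta$. The first bound of Lemma 19 then gives
$$\mathbb E\,\delta(Z,Z')\le64t/\beta^2+288t/\beta.$$
Given $(Z_{<e},Z'_{<e})$, the edge $Z_e$ still has law $z_e$. So $Z_e'$ has law $\mu$ if $e$ is neglected, and otherwise has the law $\tilde z_e$ of Lemma 19 with $\kappa=\mu$. By the chain rule, convexity and the third bound of that lemma, the law of $Z'$ has divergence at most $648t/\beta$ from $\mu^E$. Thus the law of $Z$ is $O_\beta(t)$-nearly i.i.d. ∎

**Proof of Theorem 10.** Put $L=\log(2+m/t)$, and let $c_0$ be a small absolute constant. If $tL^2\ge c_0m$, then $\tau_m(t)\ge m$ provided $c_1\ge1/c_0$, and $p$ itself will do. So assume $tL^2<c_0m$.

The law $\nu\propto\sqrt{pq}$ satisfies
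$$D(\nu\|p)+D(\nu\|q)=-2\log\mathrm{BC}(p,q)\le4t.$$
Thus $(R,q_R)$ is $4t$-detachable, where $R$ is the balanced set across which $q$ factorizes. Lemma 14 gives an $O(t)$-detachable set of at least $\beta_0m^2$ edges, in a block with sides of size at most $m/4$.

Apply Lemma 15 to the columns, and then to the rows. The two applications delete $O(t)$ and $O(tL)$ vertices, and raise the cost to $O(tL)$ and then $O(tL^2)$. The induced laws remain exchangeable. For small $c_0$, each side of the block stays below a third of the remaining vertices, and at least $\beta_0m^2/2$ edges of the set survive.

We now have an $O(tL^2)$-detachable pair with independent edges on the remaining vertex set $V'$. For small $c_0$, Lemma 16 applies to it, and then so does Lemma 17. This gives graphs $(Z,Z')$ on $V'$ that satisfy Definition 3 with parameter $O(tL^2)$, where $Z$ lies in the support of the law induced by $p$.

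Extend $Z$ to $V$ by sampling from $p$ conditionally on the induced graph, and extend $Z'$ by fresh samples from $\mu$. This adds at most $|V\setminus V'|=O(tL)$ to the distance and nothing to the divergence.

Finally, apply one uniformly random permutation to both graphs. This preserves their distance and, by convexity, does not increase the divergence. The first graph is now exchangeable and lies in the support of $p$. Taking $c_1$ large enough completes the proof. ∎
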